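\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\err}{\mathrm{err}}

\title{Populations and Crossover Let Genetic Programming Evolve Large-Margin Threshold Functions Under Every Distribution, While (1+1) GP Fails Even on Conjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boolean functions that genetic programming (GP) is known to evolve efficiently are essentially conjunctions, disjunctions and functions of constant size, with uniformly distributed inputs. In this paper we study harder targets for the functionally complete instruction set consisting of AND, OR and all positive and negated literals.
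First we prove a conjecture of Doerr, Lissovoi and Oliveto: with the complete truth table, their mutation-based system RLS-GP needs $2^{n-o(n)}$ iterations with overwhelming probability to evolve the conjunction of $n$ variables. On conjunctions of logarithmic size it needs $n^{\Omega(\log n)}$ iterations even to reach a sufficiently small polynomial error.
We then show that a population-based GP system built from existing selection and crossover operators evolves every threshold function of polynomial weight in polynomially many iterations. This class includes majority and all conjunctions. With the complete truth table the target is evolved exactly. With polynomially sized training sets, any polynomially small generalisation error is reached under every input distribution. If each label is flipped with an input-dependent probability of at most $\eta$, the error is still at most $\eta+\varepsilon$.
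The analysis shows that crossover between programs which weigh false positives and false negatives differently performs boosting, although no example is ever reweighted.
\end{abstract}

\section{Introduction}

Genetic programming (GP) searches for a program by varying candidate syntax trees and keeping those that best match a set of examples (Koza, 1992). Its users do not know the form of the solution, so they supply general instructions and general operators. A theory of GP should explain which targets can be evolved in this way.

Runtime analyses have so far covered few Boolean targets. Mambrini and Oliveto (2016) and Lissovoi and Oliveto (2019) showed that hill-climbers using HVL-Prime mutation (Durrett et al., 2011) evolve conjunctions when AND is the only function. Dang et al.\ (2026) obtained a corresponding result for Cartesian GP. Geometric semantic GP can fit arbitrary training sets (Moraglio et al., 2013). However, it is known to generalise only on conjunctions, disjunctions and functions of constant size, under the uniform distribution (Corus and Oliveto, 2024).

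Doerr, Lissovoi and Oliveto (2023) analysed the hill-climber RLS-GP with subtree deletion and a functionally complete instruction set. They proved that it approximates the conjunction $\mathrm{AND}_n$ and the disjunction $\mathrm{OR}_n$ of all $n$ variables with any polynomially small error. As they observed, a constant program also does so, and in their experiments the algorithm was usually trapped by a contradiction. They conjectured that the exact target cannot be evolved efficiently. They also asked about conjunctions of arbitrary size, and about more complex targets that may call for populations and crossover. In this paper we address these three questions.

We first prove the conjecture, for every tree size limit $\ell\ge n$ and also without a limit. With overwhelming probability, RLS-GP needs $2^{n-o(n)}$ iterations on $\mathrm{AND}_n$ and $\mathrm{OR}_n$. The same analysis answers the second question negatively for the complete truth table: reaching error $\varepsilon$ on a conjunction of about $\lg(1/\varepsilon)$ variables takes $n^{\Omega(\log(1/\varepsilon))}$ iterations. The difficulty is that OR nodes allow redundant code of arbitrary shape to grow and to become active later. We control all such trees with one potential function, and show that the program stays small and quickly turns into a contradiction.

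A contradiction is attractive because the fitness adds false negatives to false positives. We therefore consider a population whose members weigh the two kinds of error differently, as is common in GP for classification (e.g., Bhowan et al., 2013). Selection follows the weighted-sum scheme of MOEA/D (Zhang and Li, 2007). Variation uses HVL-Prime, geometric semantic crossover (Moraglio et al., 2012) and concatenation crossover (K\"otzing et al., 2020). The instruction set is unchanged.

Our main result is that this system evolves every threshold function of weight $W$ to error $\varepsilon$ in $O(nW^3\log^2(W/\varepsilon))$ iterations. This holds for every input distribution and every initial population, and polynomially sized training sets suffice. With the complete truth table, majority and all conjunctions are evolved exactly in $O(n^6)$ expected iterations. The system also tolerates Massart noise, and evolves all decision lists under the uniform distribution. A polynomial bound holds for hypervolume-based selection as well. To our knowledge, these are the first distribution-independent generalisation guarantees for a GP system that evolves the structure of Boolean programs, and the first polynomial runtime bounds for evolving a program that computes majority.

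Purpose-built algorithms for these learning problems are known. For Massart noise the first is due to Diakonikolas et al.\ (2019), and we obtain the same error $\eta+\varepsilon$. In Valiant's (2009) model of evolvability, Feldman (2011) evolved large-margin threshold functions using real-valued hypotheses and a non-linear loss. He also proved that, in this model, the classification error alone does not suffice to evolve even conjunctions under all distributions. Our programs are Boolean, and selection sees just two error counts.

Our upper bounds draw on the theory of boosting. The exponential potential is familiar from AdaBoost (Freund and Schapire, 1997). The evolved programs resemble the branching programs that Mansour and McAllester (2002) and Long and Servedio (2005) construct deliberately. In the noisy case we show that a population which crossover cannot improve is multicalibrated in the sense of H\'ebert-Johnson et al.\ (2018). That multicalibration yields bounds in terms of convex losses is due to Gopalan et al.\ (2022). Boolean combinations of classifiers with different error trade-offs have also been used as a heuristic (Khreich et al., 2010).

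\section{Preliminaries}

Programs are binary trees over the function set $F=\{\mathrm{AND},\mathrm{OR}\}$ and the terminal set $L=\{x_1,\ldots,x_n,\overline{x}_1,\ldots,\overline{x}_n\}$. In set notation, a program stands for the set of inputs on which it returns true. Thus $X=\emptyset$ means that $X$ is a contradiction. We write $\lg$ for the binary logarithm.

RLS-GP starts with a random literal. In each iteration it applies \emph{HVL-Prime with subtree deletion}, which chooses $l\in L$, $f\in F$ and one of the following operations uniformly at random.
\begin{itemize}
\item \emph{Insertion} replaces a uniformly chosen node $v$ by $f(v,l)$, with the children in random order. We call this an AND-insertion or an OR-insertion \emph{above} $v$.
\item \emph{Deletion} removes the subtree of a uniformly chosen node $v$, and replaces the parent of $v$ by the sibling of $v$. Choosing the root has no effect.
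\item \emph{Substitution} replaces the literal of a uniformly chosen leaf by $l$.
\end{itemize}
The offspring replaces its parent if it has at most $\ell$ leaves and makes no more errors on the training set.

Examples $(x,y)$ follow a distribution $\mathcal D$ on $\{0,1\}^n\times\{0,1\}$. Without noise, $y=\hat h(x)$ for a target function $\hat h$. For a program $X$ let
\[
\FN(X)=\Pr[y=1,X(x)=0],\qquad \FP(X)=\Pr[y=0,X(x)=1].
\]
The \emph{generalisation error} is $\err(X)=\FN(X)+\FP(X)$. Using the \emph{complete truth table} means that $x$ is uniform and these quantities are evaluated exactly.

An affine function $g(x)=w_0+\sum_{i=1}^n w_i(2x_i-1)$ has \emph{weight} $\sum_{i=0}^n|w_i|$. We call $\hat h$ a \emph{threshold function of weight $W$} if some $g$ of weight at most $W$ satisfies $g(x)\ge1$ whenever $\hat h(x)=1$, and $g(x)\le-1$ otherwise. This is only required on the support of $\mathcal D$, and $1/W$ is known as the margin. We always take $W\ge1$. A conjunction or disjunction of $m$ literals has weight $2m-1$, and majority has weight $n+1$. Any function $[\sum_i a_ix_i\ge a_0]$ with integer coefficients has weight $2\sum_{i\ge1}|a_i|+1$.

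Algorithm~\ref{alg} defines the decomposition-based GP system (D-GP). It maintains $\mu=2K+1$ programs $X_{-K},\ldots,X_K$. Program $X_j$ is selected according to the \emph{cost}
\[
c_j(X)=\lambda_j\FN(X)+(1-\lambda_j)\FP(X),
\]
where the $\lambda_j$ are fixed and increasing, with $\lambda_0=1/2$. The output is $X_0$, which is selected by the ordinary error.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State Initialise $X_{-K},\ldots,X_K$ arbitrarily; fix $X_{-K-1}=x_1\wedge\overline{x}_1$ and $X_{K+1}=x_1\vee\overline{x}_1$
\For{$t\gets1,2,\ldots$}
\State Choose $j\in\{-K,\ldots,K\}$ uniformly at random
\State Choose $A,B\in\{X_{j-1},X_j,X_{j+1}\}$, $l\in L$ and $f\in F$ independently and uniformly
\State Let $Y$ be one of HVL-Prime$(X_j)$, $(l\wedge A)\vee(\overline l\wedge B)$ and $f(A,B)$, each with probability $1/3$
\If{$c_j(Y)\le c_j(X_j)$ on the training set} $X_j\gets Y$ \EndIf
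\EndFor
\end{algorithmic}
\caption{D-GP with population size $\mu=2K+1$.}\label{alg}
\end{algorithm}

A \emph{mask} is a literal or a Boolean constant. For a mask $R$ we write $[R\,?\,A:B]$ for $(R\wedge A)\vee(\overline R\wedge B)$. Constant masks are realised by choosing equal parents. An iteration selects a given $j$, and produces the function of a given crossover offspring for it, with probability at least
\[
p:=1/(54n\mu).
\]

D-GP has no size limit, and written out as trees its programs may be exponentially large. As is usual with geometric semantic crossover, offspring share their parents' subtrees (Vanneschi et al., 2013). A crossover then adds at most five nodes and a mutation copies one path. Starting from literals, $t$ iterations create $O(\mu+t^2)$ nodes, so the programs can be stored and executed in polynomial time.

A \emph{training set of size $s$} consists of $s$ independent examples from $\mathcal D$. It may be drawn once, or afresh in each iteration. The following lemma covers both cases.

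\begin{lemma}\label{lem:sample}
Let $\xi_t$ be the amount by which the true cost of the program kept in iteration $t$ exceeds $\min\{c_j(X_j),c_j(Y)\}$. With training sets of size $s$, $E[\xi_t]\le\sqrt{2t/s}$.
\end{lemma}
\begin{proof}
The value $\xi_t$ is at most the absolute error in the estimate of $c_j(Y)-c_j(X_j)$. Fix the random choices of the algorithm. The pair compared in iteration $t$ is determined by the earlier acceptance decisions, so it is one of at most $2^{t-1}$ fixed pairs. For each pair the estimate is a mean of $s$ independent variables in $[-1,1]$. By Hoeffding's lemma, the largest absolute error among these estimates has expectation at most $\sqrt{2\ln(2^t)/s}$.
\end{proof}

\section{Complete truth table}

In this section we compare the two systems when fitness is evaluated exactly. We begin with RLS-GP. We have not tried to optimise the exponents.

\begin{theorem}\label{thm:lower}
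Let $n$ be sufficiently large. Consider RLS-GP using the complete truth table and any size limit $n\le\ell\le\infty$.
\begin{enumerate}
\item[(i)] On $\mathrm{AND}_n$ or $\mathrm{OR}_n$, with probability at least $1-2^{-n^{1/200}}$ the target is not found within $2^{n-2\lceil n^{0.96}\rceil}$ iterations.
\item[(ii)] On a conjunction or disjunction of $m$ variables, $3\le m\le n^{1/250}$, with probability at least $1-n^{-m/200}$ the generalisation error is at least $2^{-m}$ throughout the first $n^{m/100}$ iterations.
\end{enumerate}
\end{theorem}

For $m=\Theta(\log n)$, part (ii) shows that RLS-GP cannot reach arbitrary polynomially small errors in polynomial time, even with polynomially many restarts.

By De Morgan duality it suffices to treat conjunctions. Let
\[
N=n^{0.95}\qquad\text{and}\qquad M=\lceil n^{0.96}\rceil .
\]
We will show that the tree stays below $N$ leaves and is a contradiction after $M$ iterations. By then the algorithm has learned little about the target, and afterwards it searches blindly.

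We call a run \emph{shrinking} if, whenever the parent $X$ has at most $N$ leaves,
\begin{enumerate}
\item[(S1)] an offspring $X'\subseteq X$ is accepted, and
\item[(S2)] an offspring $X'\supsetneq X$ is rejected.
\end{enumerate}
All other acceptance decisions may depend arbitrarily on the past. Let $t^*$ be the first iteration after which the tree has more than $N$ leaves. Until then, (S2) ensures that the tree is never a tautology, and that a contradiction remains a contradiction.

\begin{lemma}\label{lem:shrink}
Suppose that $X$ has at most $N$ leaves, and that two variables of the target conjunction occur in neither $X$ nor $X'$. Then the decision of RLS-GP obeys (S1) and (S2).
\end{lemma}
\begin{proof}
The set of inputs on which $X$ and $X'$ differ does not depend on the two variables. Hence the target is true on at most a quarter of it. Removing such a set does not increase the error, and adding a non-empty one does.
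\end{proof}

For a tree with $\sigma$ leaves, the \emph{rate} of an event or of a change is its probability or expectation in one iteration, multiplied by $3(2\sigma-1)$. Above a given node, AND-insertions and OR-insertions each have rate $1/2$, or $1/(4n)$ for a given literal. Deleting a given node has rate $1$, and substituting a given leaf has rate less than $2$. By (S1), all AND-insertions are accepted.

A leaf is \emph{unique} if its variable occurs in no other leaf, and \emph{repeated} otherwise. A variable is \emph{used} if it occurs in the tree. We first show that a small tree soon becomes a contradiction.

\begin{lemma}\label{lem:guard}
In a shrinking run, the probability that $t^*>M$ and the tree after iteration $M$ is not a contradiction is $2^{-\Omega(n^{0.01}/\log n)}$.
\end{lemma}
\begin{proof}
Call a unique leaf a \emph{guard} if all its ancestors are AND nodes. This is a variant of the essential leaves of Doerr et al.\ (2023). If $X\ne\emptyset$ has $G$ guards, let $\Gamma(X)=\ln(1+G)$. For a contradiction let $\Gamma(X)=2\ln(N+2)$. Consider a tree $X\neq\emptyset$ with $\sigma\le N$ leaves.

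An AND-insertion of an unused variable above a guard or the root adds a guard. These insertions increase $\Gamma$ at rate at least
\[
\frac{\max\{G,1\}}{2}\Big(1-\frac Nn\Big)\frac1{G+2}\ge\frac17 .
\]
There are three ways in which guards might be lost.

First, a subtree containing a guard may be deleted. The offspring contains $X$ and does not depend on the guard's variable, whereas $X$ does. It is rejected by (S2).

Second, a literal $l$ may be OR-inserted above a node $v$ whose subtree contains a guard on a variable other than that of $l$. Write $X=Z\wedge v$, where $Z$ is the conjunction of the side branches of the path to $v$. If the offspring is accepted, then $Z\wedge l\subseteq X$ by (S2). Now $X$ implies the guard's literal, and $Z\wedge l$ does not depend on the guard's variable. Hence $Z\wedge l=\emptyset$. The equally likely AND-insertion of $l$ above $v$ therefore creates a contradiction. It gains at least $\ln(N+2)$, which covers the loss from the OR-insertion. The variable of $l$ is used, so this gain was not counted above.

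Third, any other mutation can lose guards only by drawing a guard's variable, or by substituting a used variable for a guard. Such mutations have total rate at most $6G\sigma/n$. Each loses at most two guards, and so decreases $\Gamma$ by at most $4/G$. The resulting loss has rate $o(1)$.

Thus $\Gamma$ increases by at least $1/(48N)$ per iteration in expectation. By additive drift, from any tree it takes $O(N\log n)$ expected iterations to reach a contradiction or exceed $N$ leaves. The claim follows by applying Markov's inequality to $\Omega(M/(N\log n))$ consecutive phases.
\end{proof}

It remains to control the size of the tree. A node $v$ is \emph{pivotal} on an input if forcing $v$ to $0$ and forcing it to $1$ give different outputs at the root. Equivalently, the side branches of the path to $v$ are true at AND nodes and false at OR nodes. We call $v$ \emph{live} if on some input it is pivotal and false, and \emph{dead} otherwise. The following facts hold before time $t^*$.
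\begin{itemize}
\item The root is live, as are the parent of a live node and both children of a live OR node.
\item An OR-insertion of an unused variable above a live node is rejected, by (S2).
\item Deleting a child of an OR node forces it to $0$, and is accepted by (S1). Deleting a dead child of an AND node forces it to $1$, which does not change the function, and is also accepted. We call dead nodes and children of OR nodes \emph{deletable}.
\end{itemize}

A leaf $u$ outside the subtree of $v$ is \emph{attached} to $v$ if all nodes from the parent of $u$ up to and including the lowest common ancestor of $u$ and $v$ are AND nodes. The \emph{length} of the attachment is the number of edges from $u$ to that ancestor. Whenever $v$ is pivotal, all leaves attached to $v$ are true. So $v$ is dead if two complementary literals are attached to it.

Let $J=n^{0.92}$ and $d=\lceil n^{0.7}\rceil$. A live node is \emph{exposed} if its depth is at least $d$, or if at least $J/8$ distinct literals are attached to it with length at most $d$. Let $\omega(v)$ count the leaves in the subtree of $v$, with repeated leaves counted twice. The \emph{credit} of a deletable node $v$ is $\min\{\omega(v),J\}$. The next lemma shows that deletions balance insertions unless many nodes are exposed.

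\begin{lemma}\label{lem:balance}
Consider a tree with $\sigma$ leaves that is not a tautology. Let it have $n_{\rm live}$ live nodes, $n_{\rm dead}$ dead nodes, $n_{\rm exp}$ exposed nodes and total credit $C$. Let $\sigma_1$ be the number of its leaves that are both live and unique. Then
\[
\tfrac12 n_{\rm live}+n_{\rm dead}-C\;\le\;-\tfrac14(\sigma-\sigma_1)+5n_{\rm exp}+J .
\]
\end{lemma}
\begin{proof}
Call the live leaves and the maximal dead subtrees \emph{units}. There are fewer live internal nodes than units, so we can pay for these nodes by charging $1/2$ to every unit. We also charge each unit for its own nodes, and subtract from a dead unit the credits of its nodes.

A dead unit with $k\ge2$ leaves has $k-1$ internal nodes, of which at most $k/2$ have only two leaves below them. Its credits sum to at least $k+3(k-1)-k/2$. Its charge is therefore at most $5/2-3k/2\le-k/4$. A unit that is a dead repeated leaf has charge $-1/2$.

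We call the remaining units \emph{costly}. They are the live leaves, with charge $1$, and the units that are a dead unique leaf, with charge $1/2$. A costly leaf $u$ has charge $\omega(u)$ if it is live and unique, and at most $\omega(u)-1/2$ otherwise.

Call the root and the children of live OR nodes \emph{heads}. Heads are live, so their credits have not been spent. Partition the costly leaves into \emph{blocks} according to the first head on their path to the root. Two leaves of a block are joined by AND nodes only, so each is attached to the other. They carry different literals, since otherwise they would be dead and repeated.

Consider a block $B$ with $|B|\le J/2$. If its head is not the root, the head has credit at least $\sum_{u\in B}\omega(u)$. For the root, the term $J$ in the claim takes the place of this credit. After subtracting it, live unique leaves contribute $0$ and the other leaves of $B$ contribute at most $-1/2$ each.

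Now let $|B|>J/2$. We claim that at least half of the leaves of $B$ have an exposed parent. All their parents are live, so the leaves of depth greater than $d$ qualify. Let $B'$ be the set of the other leaves. We may assume that $|B'|>|B|/2>J/4$. If $v$ is the parent of a leaf in $B'$, then all leaves of $B'$ outside the subtree of $v$ are attached to $v$ with length at most $d$. Hence $v$ is exposed unless its subtree contains more than half of $B'$. The nodes with the latter property lie on one path, so they are parents of at most $2d\le|B|/2$ leaves of $B'$. This proves the claim.

Thus $B$ has at least $|B|/4$ exposed parents, which it shares with no other block. Its charge is at most $|B|=-|B|/4+5\cdot|B|/4$. Summing over all units gives the result.
\end{proof}

An exposed node is likely to acquire a complementary pair of attached literals. Such a pair may be destroyed again, at a rate proportional to its length. Our potential function takes both effects into account.

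Let $b=\lceil n^{0.6}\rceil$. For a node $v$, let $k_v$ be the number of distinct literals attached to $v$ with length $1$, capped at $b$. Let $\rho_v$ be the least total length of two complementary literals attached to $v$, with $\rho_v=\infty$ if there are none. If the tree has $\sigma$ leaves and $\nu$ used variables, define
\[
\Phi=\Phi_0+\kappa\sum_v\Big[\Big(1-\frac{k_v}{b}\Big)+\Big(1-\frac1{\rho_v}\Big)\Big],
\qquad \Phi_0=\sigma+2(\sigma-\nu),\qquad \kappa=n^{-0.09}.
\]
Note that $\sigma\le\Phi\le4\sigma$.

\begin{lemma}\label{lem:drift}
Let $\theta=n^{-0.94}$. Suppose that before time $t^*$ the tree of a shrinking run has $\sigma\ge N/8$ leaves, and let $\Delta$ be the next change of $\Phi$. Then $E[e^{\theta\Delta}]\le1+O(1/M)$. If the tree is a contradiction, then $E[e^{\theta\Delta}]\le1$.
\end{lemma}
\begin{proof}
We bound $\Delta\le U-V$. Here $U$ is the sum of all increases of $\Phi_0$ and of the individual node terms, including the terms of new nodes. The variable $V$ is the sum of the decreases listed below. Node terms enter with their factor $\kappa$.

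\emph{Changes of $\Phi_0$.} An accepted insertion adds $1$ to $\sigma$. The quantity $\sigma-\nu$ grows by at most $1$, and only if a used variable is drawn. OR-insertions above live nodes also require a used variable. So $\Phi_0$ increases at rate at most $n_{\rm live}/2+n_{\rm dead}+9\sigma^2/n$.

Removing $i$ of the $k\ge2$ occurrences of a variable decreases $\sigma-\nu$ by $\min\{i,k-1\}\ge i/2$. Deleting a node $v$ therefore decreases $\Phi_0$ by at least $\omega(v)$. When a deletable node is deleted we count its credit in $V$. This contributes rate $C$.

\emph{Increases of the node terms.} Let $u$ be attached to $v$ with length $a$, and suppose that $v$ survives the mutation. The attachment can be lost or lengthened only by substituting $u$, or by an insertion or deletion at one of the $a$ nodes on the path from $u$ that lie strictly below the common ancestor. These mutations have rate at most $4a$.

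Apply this to an optimal complementary pair, if there is one. The pair is affected at rate at most $4\rho_v$, and then $1-1/\rho_v$ increases by at most $1/\rho_v$. Likewise, each of $k_v$ leaves representing the literals counted by $k_v$ is affected at rate at most $4$, at a cost of $1/b$. The terms of $v$ thus increase at total rate at most $8$. An insertion creates two nodes, whose terms sum to at most $4$. Altogether the node terms increase at rate at most $24\sigma$.

\emph{Decreases of the node terms.} Let $v$ be exposed. It is live, so $\rho_v=\infty$. One of the following cases applies.
\begin{itemize}
\item The depth of $v$ is at least $d$, and $k_v<b$. AND-insertions above the ancestors of $v$ increase $k_v$ at rate at least $d/4$. Each gains $1/b$.
\item The depth of $v$ is at least $d$, and $k_v=b$. AND-insertions above the ancestors of $v$ make $\rho_v=2$ at rate at least $db/(4n)$. Each gains $1/2$.
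\item At least $J/8$ leaves with distinct literals are attached to $v$ with length at most $d$. The complement of one of these literals is AND-inserted above one of these leaves at rate at least $(J/8)^2/(4n)$. Each such insertion gains at least $1/(2d+2)$.
\end{itemize}
The three rates of decrease are $\Omega(n^{0.1})$, $\Omega(n^{0.3})$ and $\Omega(n^{0.14})$. After multiplication by $\kappa$, each exceeds $5$. We count these decreases in $V$, which contributes rate at least $5n_{\rm exp}$.

By Lemma~\ref{lem:balance},
\[
E[U-V]\le\frac{-(\sigma-\sigma_1)/4+J+9\sigma^2/n+24\kappa\sigma}{3(2\sigma-1)}
\le-\frac{\sigma-\sigma_1}{24\sigma}+O(n^{-0.03}).
\]
We also have $E[U]\le1$, and $0\le U,V\le J$ because $\kappa N=o(J)$. Put $\zeta=\theta J=n^{-0.02}$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
\begin{align*}
E[e^{\theta\Delta}]&\le1+\theta E[U-V]+\theta\zeta E[U+V]\\
&\le1+\theta(1-\zeta)E[U-V]+2\theta\zeta
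\;\le\;1+\theta\Big(O(\zeta)-\frac{\sigma-\sigma_1}{48\sigma}\Big).
\end{align*}
Since $\theta\zeta=n^{-0.96}$, the first claim follows. A contradiction has $\sigma_1=0$: if a unique leaf were pivotal and false on some input, flipping its variable would make the tree true. This gives the second claim.
\end{proof}

We now apply the exponential moment method of Hajek (1982).

\begin{lemma}\label{lem:collapse}
With probability $1-2^{-\Omega(n^{0.01}/\log n)}$, the tree of a shrinking run is a contradiction after iteration $M$, and $t^*>2^{n^{1/200}}$.
\end{lemma}
\begin{proof}
Let $Q_t$ be the value of $e^{\theta\Phi}$ after iteration $t$. Set $Q_t=0$ instead if $t>t^*$, or if $t>M$ and the tree after iteration $M$ is not a contradiction.

A tree with fewer than $N/8$ leaves has a successor with $\Phi\le0.6N$. By Lemma~\ref{lem:drift}, for $t<M$,
\[
E[Q_{t+1}]\le(1+O(1/M))E[Q_t]+e^{0.6\theta N}.
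\]
For $t\ge M$ the same holds without the term $O(1/M)$. Hence $E[Q_t]=O(t)\,e^{0.6\theta N}$ for all $t$.

Let $T=2^{n^{1/200}}$, and note that $\theta N=n^{0.01}$. By Markov's inequality, the probability that $Q_t\ge e^{\theta N}$ for some $t\le T$ is $O(T^2)e^{-0.4n^{0.01}}$. Outside this event and the event of Lemma~\ref{lem:guard}, both claims hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We represent the randomness of mutation by independent seeds, so that the offspring in iteration $t$ is a function of its parent and the $t$-th seed.

(i) By Lemma~\ref{lem:shrink} the run is shrinking. The algorithm treats $x_i$ and $\overline x_i$ alike. We may therefore assume that the only input accepted by the target is a uniformly random $z\in\{0,1\}^n$. During the first $M$ iterations the tree is too small to compute the target.

Fix the seeds. Over all $z$, there are at most $2^M$ possible trees after iteration $M$, one for each sequence of acceptance decisions. For each of them that is a contradiction, consider the continuation which accepts exactly the contradictions with at most $\ell$ leaves. A contradiction makes one error. So RLS-GP follows this continuation until an offspring accepts $z$ and at most one other input.

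Within $T$ iterations, this happens in some continuation for at most $2T\cdot2^M$ values of $z$. For $T=2^{n-2M}$ these values have probability at most $2^{1-M}$. Adding the failure probability of Lemma~\ref{lem:collapse} proves the claim.

(ii) By symmetry, we may assume that the set $S$ of target variables is a uniformly random $m$-set. Define an auxiliary run with the same seeds. In the first $M$ iterations it obeys (S1) and (S2), and otherwise decides like RLS-GP. Afterwards it accepts $X'$ if and only if $X'\subseteq X$. This run is shrinking, so Lemma~\ref{lem:collapse} applies to it.

Let $I$ be the set of variables drawn in the first $M$ iterations. Then $\Pr[|S\cap I|\ge m/3]\le2^m(M/n)^{m/3}$. The error of a tree with variables in $I$ depends on $S$ only through $S\cap I$. The auxiliary run is therefore determined by the seeds and $S\cap I$. Given these, $S\setminus I$ is a uniformly random set of its size outside $I$. For each iteration up to $t^*$, the probability that parent and offspring together use at least $m/3$ variables of $S\setminus I$ is at most $2^m((N+1)/(n-M))^{m/3}$.

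Take a union bound over these events for $n^{m/100}$ iterations, and over the failure of Lemma~\ref{lem:collapse}. The total probability is at most
\[
\big(O(n^{-1/150})\big)^m+2^{-\Omega(n^{0.01}/\log n)}\le n^{-m/200}.
\]
If none of the events occurs, then in every iteration more than $m/3$ target variables, and hence at least two, are absent from both parent and offspring. By Lemma~\ref{lem:shrink}, RLS-GP coincides with the auxiliary run. Here we use that after iteration $M$ the parent is a contradiction, so that (S1) and (S2) determine every decision.

Finally, if a tree misses a target variable, then the target is true on at most half of the inputs that the tree accepts. Its error is thus at least that of a contradiction, which is $2^{-m}$.
\end{proof}

We now turn to D-GP. Given $W\ge1$ and $0<\varepsilon\le1/2$, the \emph{geometric setting} for $(W,\varepsilon)$ is
\[
r=1+1/W,\qquad K=\lceil2W\ln(4W^3/\varepsilon)\rceil,\qquad \lambda_j=\frac{r^j}{r^j+r^{-j}} .
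\]
It satisfies $4W^3/\varepsilon\le r^K\le e\,(4W^3/\varepsilon)^2$. Only an upper bound on the weight of the target is needed to choose it.

\begin{theorem}\label{thm:exact}
Consider D-GP using the complete truth table, in the geometric setting for $(W,2^{-n-1})$. From any initial population, it evolves any threshold function of weight $W$ exactly in $O(nW^3(n+\log W)^2)$ expected iterations. In particular, with $W=2n$ it evolves majority and every conjunction or disjunction in $O(n^6)$ expected iterations.
\end{theorem}

We measure the whole population by the potential
\[
\Psi=\sum_{j=-K}^{K}C_j(X_j),\qquad C_j(X)=r^j\FN(X)+r^{-j}\FP(X).
\]
Each $C_j$ is a positive multiple of $c_j$, and $\err(X_0)\le\Psi\le\mu r^K$. A single program may well be locally optimal. The next lemma shows that the population as a whole is not, until $\Psi$ is small. We state it for arbitrary distributions and inexact selection, as we need it again in the next section.

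\begin{lemma}\label{lem:boost}
Let the labels be given by a threshold function of weight $W$, under any input distribution. Consider D-GP in the geometric setting for $(W,\varepsilon)$, and suppose that $E[\xi_t]\le\xi$ for all $t\le T$. After $T$ iterations,
\[
E[\err(X_0)]\le\mu r^K\exp\Big(-\frac{pT}{2W^2}\Big)+\frac\varepsilon2+\frac{4r^KW^2\xi}{p}.
\]
\end{lemma}
\begin{proof}
Let $\gamma=1/W$, and let $g$ represent the target. Draw $i\in\{0,\ldots,n\}$ with probability proportional to $|w_i|$. For $i\ge1$, let the mask $R$ be $x_i$ if $w_i>0$ and $\overline x_i$ otherwise. For $i=0$, let it be true if $w_0>0$ and false otherwise. Then $E_R[2R(x)-1]=g(x)/\sum_i|w_i|$. Hence every input $x$ in the support satisfies
\[
a(x):=\Pr\nolimits_R[R(x)=\hat h(x)]\ge(1+\gamma)/2 .
\]

Extend the population by letting $X_j$ be constantly false for all $j<-K$ and constantly true for all $j>K$. The costs $C_j(X_j)$ of these programs sum to $\tau:=\sum_{j>K}r^{-j}=Wr^{-K}$. For all $j\in\mathbb Z$ let
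\[
Y_j=[R\,?\,X_{j+1}:X_{j-1}] .
\]

An input $x$ with $\hat h(x)=1$ contributes $\sum_jr^j(1-X_j(x))$, times its probability, to $\sum_{j\in\mathbb Z}C_j(X_j)$. An input with $\hat h(x)=0$ contributes $\sum_jr^{-j}X_j(x)$ in the same way. Replacing every $X_j$ by $Y_j$ shifts the sequence $(X_j(x))_j$ by one position. For both kinds of input, this divides the contribution by $r$ if $R(x)=\hat h(x)$, and multiplies it by $r$ otherwise. The expected factor is
\[
\frac{a(x)}r+(1-a(x))\,r\le\frac{1+\gamma}{2r}+\frac{(1-\gamma)r}{2}=1-\frac{\gamma^2}2 .
\]
Therefore some fixed mask $R$ satisfies $\sum_{j\in\mathbb Z}C_j(Y_j)\le(1-\gamma^2/2)(\Psi+\tau)$. As costs are non-negative,
\[
\sum_{j=-K}^K\big(C_j(X_j)-C_j(Y_j)\big)\ge\gamma^2\Psi/2-\tau .
\]

For each $|j|\le K$, the offspring $Y_j$ competes with $X_j$ with probability at least $p$. Exact selection never increases $\Psi$, and inexact selection adds at most $2r^K\xi_t$. Writing $\Psi_t$ for the potential after iteration $t$, we obtain
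\[
E[\Psi_{t}]\le(1-p\gamma^2/2)E[\Psi_{t-1}]+p\tau+2r^K\xi .
\]
The claim follows by iterating this inequality, since $2\tau/\gamma^2=2W^3r^{-K}\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:boost} with $\xi=0$ and $\varepsilon=2^{-n-1}$. After
\begin{equation}\label{eq:T}
T=\lceil2W^2p^{-1}\ln(4\mu r^K/\varepsilon)\rceil=O(nW^3\log^2(W/\varepsilon))
\end{equation}
iterations we have $E[\err(X_0)]\le\varepsilon$. A non-zero error is at least $2^{-n}$, so $X_0$ is exact with probability at least $1/2$. This holds for every initial population, so the expected runtime is at most $2T$.
\end{proof}

\section{Polynomially sized training sets}

We now consider the realistic case in which programs are evaluated on a sample from an unknown distribution. The number of iterations in Lemma~\ref{lem:boost} does not grow with the size of the training set. For this reason even a fixed training set of polynomial size is not overfitted.

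\begin{theorem}\label{thm:pac}
Consider D-GP in the geometric setting for $(W,\varepsilon)$. There are $T=O(nW^3\log^2(W/\varepsilon))$ and $s_0=\mathrm{poly}(n,W,1/\varepsilon)$ such that the following holds for every threshold function of weight $W$, every input distribution and every initial population. With fixed or resampled training sets of size $s\ge s_0$, after $T$ iterations $E[\err(X_0)]\le\varepsilon$.
\end{theorem}
\begin{proof}
Take $T$ as in~\eqref{eq:T}, so that the first term in Lemma~\ref{lem:boost} is at most $\varepsilon/4$. By Lemma~\ref{lem:sample} we may take $\xi=\sqrt{2T/s}$. The last term is at most $\varepsilon/4$ once $s\ge2T\big(16r^KW^2/(p\varepsilon)\big)^2$, which is polynomial in $n$, $W$ and $1/\varepsilon$.
\end{proof}

By Markov's inequality, choosing $\varepsilon=n^{-2c}$ gives a generalisation error of at most $n^{-c}$ with probability at least $1-n^{-c}$.

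Next we drop the assumption that the labels are exactly those of a threshold function. We say that $\mathcal D$ is \emph{$\eta$-close to weight $W$} if at least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Massart noise.} We have $\eta\le1/2$, and some threshold function $\hat h$ of weight $W$ satisfies $\Pr[y\ne\hat h(x)\mid x]\le\eta$ for all $x$ in the support.
\item[(b)] \emph{Small hinge loss.} Some affine $g$ of weight at most $W$ satisfies $E[H]\le2\eta$, where $H=\max\{0,1-(2y-1)g(x)\}$.
\end{enumerate}
Here we use evenly spaced cost coefficients, the usual choice in MOEA/D. The \emph{uniform setting} for $(W,\varepsilon)$ is
\[
K=\lceil24W/\varepsilon\rceil,\qquad\delta=\frac1{2K+2},\qquad\lambda_j=\frac12+j\delta .
\]

\begin{theorem}\label{thm:noise}
Consider D-GP in the uniform setting for $(W,\varepsilon)$. There is $T=O(nW^5/\varepsilon^6)$ such that the following holds for every $\eta$, every $\mathcal D$ that is $\eta$-close to weight $W$, and every initial population. With fixed or resampled training sets of size $s\ge128T^3/\varepsilon^2$, after $T$ iterations $E[\err(X_0)]\le\eta+\varepsilon$.
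\end{theorem}

The algorithm does not need to know $\eta$. Call the population \emph{stable} if for no $j$ does a crossover offspring $Y$ of parents in $\{X_{j-1},X_j,X_{j+1}\}$ satisfy $c_j(Y)<c_j(X_j)-\delta^3$. To prove the theorem, we show that a stable population is accurate. Concatenation forces its programs to be almost nested. Geometric crossover then forces each layer between neighbouring programs to contain almost no correlation between the label and any literal.

\begin{lemma}\label{lem:stable}
If $\mathcal D$ is $\eta$-close to weight $W$ and the population is stable, then $\err(X_0)\le\eta+24W\delta\le\eta+\varepsilon/2$.
\end{lemma}
\begin{proof}
Extend the definition of $\lambda_j$ to $j=\pm(K+1)$, and let $q_j=1-\lambda_j$. Then
\begin{equation}\label{eq:cost}
c_j(X)=\lambda_jE[y]+E[X(x)(q_j-y)] .
\end{equation}
The two fixed programs have cost $0$, so no offspring improves on them either. For each of the $1/\delta$ indices $-K-1\le j\le K$, let $S_j=X_{j+1}\setminus X_j$ and $Z_j=X_j\setminus X_{j+1}$.

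By~\eqref{eq:cost},
\[
c_j(X_j\wedge X_{j+1})+c_{j+1}(X_j\vee X_{j+1})=c_j(X_j)+c_{j+1}(X_{j+1})-\delta\Pr[Z_j].
\]
Stability gives $\Pr[Z_j]\le2\delta^2$, and so $\sum_j\Pr[Z_j]\le2\delta$. By telescoping, $\sum_j\mathbf 1_{S_j}=1+\sum_j\mathbf 1_{Z_j}$.

Let $R$ be a mask. The offspring $[R\,?\,X_{j+1}:X_j]$ adds $S_j\cap R$ to $X_j$ and removes $Z_j\cap R$. Stability at $j$ therefore gives $E[\mathbf 1_{S_j}R\,(q_j-y)]\ge-3\delta^2$. In the same way, the offspring $[R\,?\,X_j:X_{j+1}]$ and stability at $j+1$ give $E[\mathbf 1_{S_j}R\,(q_{j+1}-y)]\le3\delta^2$. Since $q_j=q_{j+1}+\delta$,
\begin{equation}\label{eq:cal}
\big|E[\mathbf 1_{S_j}R\,(y-q_j)]\big|\le\alpha_j:=\delta\Pr[S_j]+3\delta^2,\qquad\text{where}\quad\sum_j\alpha_j\le5\delta .
\end{equation}
As $2x_i-1=x_i-\overline x_i$, every affine $g$ of weight at most $W$ satisfies
\begin{equation}\label{eq:lin}
E[\mathbf 1_{S_j}\,g\,(y-q_j)]\le2W\alpha_j .
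\end{equation}

Let $m_j=\min\{q_j,1-q_j\}$. An input outside all $Z_j$ lies in exactly one $S_j$. It is accepted by $X_0$ if and only if $j<0$, that is, if and only if $q_j>1/2$. Using~\eqref{eq:cal} with the constant mask true,
\begin{equation}\label{eq:err}
\err(X_0)\le2\delta+\sum_j\big(m_j\Pr[S_j]+\alpha_j\big)\le7\delta+\sum_jm_j\Pr[S_j].
\end{equation}

In case (a), let $g$ represent $\hat h$, and suppose that $m_j>\eta$. Where $g\ge1$ we have $E[y\mid x]-q_j\ge m_j-\eta$. Where $g\le-1$ we have $q_j-E[y\mid x]\ge m_j-\eta$. Hence~\eqref{eq:lin} gives $(m_j-\eta)\Pr[S_j]\le2W\alpha_j$, which is trivially true for $m_j\le\eta$ as well. Summing over $j$,
\[
\sum_jm_j\Pr[S_j]\le\eta(1+2\delta)+10W\delta\le\eta+11W\delta .
\]

In case (b), for every example we have
\[
g\,(y-q_j)\ge|y-q_j|(1-H)\ge|y-q_j|-(1-m_j)H
\]
and $|y-q_j|=2m_j(1-m_j)+(1-2q_j)(y-q_j)$. With~\eqref{eq:cal} and~\eqref{eq:lin} this gives
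\[
2m_j(1-m_j)\Pr[S_j]\le(1-m_j)E[\mathbf 1_{S_j}H]+3W\alpha_j .
\]
Divide by $2(1-m_j)\ge1$ and sum over $j$. Since $H\le2W$,
\[
\sum_jm_j\Pr[S_j]\le\tfrac12\big(E[H]+4W\delta\big)+15W\delta\le\eta+17W\delta .
\]
In both cases the claim follows from~\eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $T=\lceil8\mu/(\varepsilon p\delta^3)\rceil$. By Lemma~\ref{lem:sample}, $\sum_{t\le T}E[\xi_t]\le\varepsilon/8$. The sum $\sum_jc_j(X_j)$ lies in $[0,\mu]$. Exact selection never increases it, and decreases it by at least $p\delta^3$ in expectation if the population is unstable. Let $\pi_t$ be the probability that the population is unstable after iteration $t$. Then
\[
p\delta^3\sum_{t=0}^{T-1}\pi_t\le\mu+\varepsilon/8\le2\mu,
\]
so $\pi_t\le\varepsilon/4$ for some $t<T$. At that time, $E[\err(X_0)]\le\eta+3\varepsilon/4$ by Lemma~\ref{lem:stable}. Each later iteration $t'$ increases $\err(X_0)=2c_0(X_0)$ by at most $2\xi_{t'}$. In expectation, these increases total at most $\varepsilon/4$.
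\end{proof}

Case (b) covers some targets of exponential weight. Consider a decision list under the uniform distribution, with tests $l_1,l_2,\ldots$ on distinct variables, and treat the default rule as a test that is always true. Let $k=\lceil\lg(1/\varepsilon)\rceil$ and $g=\sum_{i\le k}\pm2^{k-i}l_i$, with signs given by the outputs of the rules. Then $g$ has weight at most $2/\varepsilon$. Its hinge loss is $0$ if one of the first $k$ tests succeeds and $1$ otherwise, so $E[H]\le\varepsilon$. Hence D-GP evolves every decision list to expected error $3\varepsilon/2$ in $\mathrm{poly}(n,1/\varepsilon)$ iterations.

The proofs also allow richer masks. Suppose that $l$ in the geometric crossover is drawn uniformly from a set $\mathcal R$ of programs that is closed under negation. Then the upper bounds hold for threshold functions of the programs in $\mathcal R$, with $p=1/(27|\mathcal R|\mu)$. If $\mathcal R$ consists of all conjunctions and disjunctions of at most $k$ literals, then all $k$-DNF and $k$-CNF formulas are evolved under every distribution in $n^{O(k)}\log^2(1/\varepsilon)$ iterations.

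\section{Hypervolume-based selection}

Polynomial runtimes do not depend on the cost coefficients and neighbourhoods of D-GP. To show this, we consider steady-state hypervolume selection in the style of the SMS-EMOA (Beume et al., 2007). The \emph{hypervolume} of a population is the area of the union of the rectangles $[\FN(X),2]\times[\FP(X),2]$ over its members $X$. Each iteration applies one of the three operators of Algorithm~\ref{alg}, with parents drawn uniformly from the $\mu$ members and the two constant programs. The offspring is added, and a member whose removal loses the least hypervolume is discarded.

\begin{theorem}\label{thm:hyper}
Let $\mathcal D$ be $\eta$-close to weight $W$, let $\delta=\Theta(\varepsilon/W)$ be as in the uniform setting, and let $\mu\ge3\delta^{-3}$. With exact evaluation, hypervolume-based selection reaches a population containing a program of error at most $\eta+\varepsilon$ in $O(n\mu^2\delta^{-6})$ expected iterations.
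\end{theorem}
\begin{proof}
The hypervolume is at most $4$. It never decreases, because the offspring itself may be discarded. Suppose that every member has error greater than $\eta+\varepsilon$. For the analysis, let $X_j$ be a member minimising $c_j$, for each $|j|\le K$. By Lemma~\ref{lem:stable} this sequence is not stable. So with probability $\Omega(1/(n\mu^2))$, the offspring $Y$ beats every member by more than $\delta^3$ in some cost $c_j$.

In this case no member's rectangle meets the square of side $\delta^3$ with lower left corner $(\FN(Y),\FP(Y))$. Adding $Y$ thus gains an area of at least $\delta^6$.

If one of the $\mu+1$ programs is weakly dominated by another, discarding it loses nothing. Otherwise the regions covered by only one program are $\mu+1$ rectangles, whose widths and heights together sum to at most $4$. One of them has area at most $4/(\mu+1)^2\le\delta^6/2$. The net gain is therefore at least $\delta^6/2$, which can happen at most $8\delta^{-6}$ times.
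\end{proof}

\section{Conclusion}

We analysed two GP systems with the same functionally complete instruction set. With the complete truth table, RLS-GP collapses to a contradiction. It needs exponential time on $\mathrm{AND}_n$, as Doerr et al.\ (2023) conjectured, and superpolynomial time to approximate conjunctions of logarithmic size arbitrarily well. A population that distinguishes false positives from false negatives, and recombines its members, avoids this trap. It evolves all threshold functions of polynomial weight under every distribution, from polynomially sized training sets and in the presence of noise.

Several questions remain open. Our lower bound concerns the complete truth table, and we have not extended it to sampled training sets. Our upper bounds rely on crossover, but we have not proved that a population using mutation alone must fail. Finally, the evolved programs have polynomial size only because subtrees are shared. It would be interesting to know whether standard subtree crossover can evolve majority within a polynomial limit on the tree size.

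\end{document}
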